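# On-line Prediction with Kernels and the Iterated Log-Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of Kernel Aggregating Algorithm Regression is bounded by a log-determinant. This paper determines how far the bound can be lowered. Let $\Gamma(T)$ be the largest log-determinant of $T$ signals and let $\bar\Gamma$ be its extension to weighted signals. For every kernel, no strategy can guarantee regret below $\Gamma(T)-\bar\Gamma(\Gamma(T))$. For Matérn kernels of any smoothness in any dimension, we construct a strategy that saves $(1+o(1))\bar\Gamma(\Gamma(T))$, an amount growing as a power of $T$. For example, an exponential kernel on an interval has minimax regret $T^{1/2}-(1+o(1))T^{1/4}$. The results are then applied to predictive complexity.

## 1 INTRODUCTION

Paper [GKV04] introduces Kernel Aggregating Algorithm Regression (KAAR), a kernel form of the linear method of [Vov01a, AW01]. For outcomes in $[-Y,Y]$, the loss of KAAR exceeds the best penalized loss of a kernel predictor by at most $Y^2\ln\det(I+\mathbf K/a)$, where $\mathbf K$ is the Gram matrix of the signals and $a$ is the ridge. We ask how much of this term can be removed.

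In the linear case the leading coefficient is optimal [Vov01a, GGHS19]. For general kernels, paper [BHW21] proves a lower bound that falls short by a factor of order $\ln T$. Papers [RS14, JGR19] study rates of growth in the related problem of competing with a ball of functions.

Finer results are available in special games. Paper [TW00] shows that prediction without signals has minimax regret $Y^2(\ln T-\ln\ln T+O(1))$. Paper [BKM+15] solves linear regression by a backward recursion when the signals are known in advance and satisfy a restrictive condition. Paper [MB18] runs this recursion forwards against a constrained adversary. We use both recursions, but our game has no such restrictions.

The term $\ln\ln T$ turns out to be an instance of a general rule: the largest possible saving is *the log-determinant evaluated at itself*. In Sect. 3 we prove, for every kernel and every $T$, that no strategy saves more. The adversary follows the recursion of [BKM+15] but omits unfavourable signals.

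The main result, in Sect. 4, is that the whole of this saving is asymptotically attained for kernels of Sobolev type, which include all Matérn kernels. If the log-determinant grows as $C_*T^\beta$, the minimax regret lies below it by $(C_*^{1+\beta}+o(1))T^{\beta^2}$. To my knowledge, neither an improvement of polynomial size nor an exact second-order term was previously known for these kernels. KAAR itself does not achieve the improvement (Subsect. 4.6).

Sect. 5 draws the consequences for the estimate of predictive complexity used in [GKV04].

## 2 PRELIMINARIES

### 2.1 Protocol

On trial $t$ a strategy $\mathfrak A$ receives a signal $x_t\in X$, predicts $\gamma_t\in\mathbb R$, and then receives an outcome $y_t\in[-Y,Y]$. Its loss on $S=((x_1,y_1),\dots,(x_T,y_T))$ is $\mathrm{Loss}_{\mathfrak A}(S)=\sum_t(y_t-\gamma_t)^2$.

Fix $a>0$ and a kernel $\mathcal K$ on $X$ with reproducing kernel Hilbert space $H$. Put

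$$\mathrm{Ridge}(S)=\min_{f\in H}\Big(\sum_{t=1}^T(y_t-f(x_t))^2+a\|f\|^2\Big).$$

We call the minimizer the *ridge solution*. It is a linear combination of the functions $\mathcal K(x_t,\cdot)$, so this is the benchmark of [GKV04]. The regret and the minimax regret, in units of $Y^2$, are

$$\mathrm{Reg}_{\mathfrak A}(S)=\frac{\mathrm{Loss}_{\mathfrak A}(S)-\mathrm{Ridge}(S)}{Y^2},\qquad V(T)=\inf_{\mathfrak A}\sup_{|S|=T}\mathrm{Reg}_{\mathfrak A}(S).$$

Strategies may depend on $\mathcal K,a,Y,T$, but they do not see future signals. Define

$$\Gamma(T)=\sup_{x_1,\dots,x_T}\ln\det\Big(I+\frac1a\mathbf K\Big),\qquad \bar\Gamma(w)=\sup\ln\det\Big(I+\frac1aD^{1/2}\mathbf KD^{1/2}\Big).$$

The second supremum is over all finite signal sequences and all nonnegative diagonal matrices $D$ of trace at most $w$. The number $\Gamma(T)$ is twice the maximal information gain of [SKKS10].

We may replace $\mathcal K$ by $\mathcal K/a$ and divide outcomes and predictions by $Y$. From now on $a=Y=1$ unless stated otherwise.

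### 2.2 Determinants

We identify a signal $x$ with $\mathcal K(x,\cdot)\in H$, write $u'v$ for the scalar product, and write $xx'$ for the operator $f\mapsto f(x)x$. With $A_t=\sum_{i\le t}x_ix_i'$ and $b_t=\sum_{i\le t}y_ix_i$, we have

$$\mathrm{Reg}_{\mathfrak A}(S)=\sum_{t=1}^T(\gamma_t^2-2\gamma_ty_t)+b_T'(I+A_T)^{-1}b_T.\tag{1}$$

For a positive semidefinite operator $A$ of finite trace, let $\mathrm{ld}(A)=\ln\det(I+A)$. This function is monotone and subadditive, and $\mathrm{ld}(uA)\le u\,\mathrm{ld}(A)$ for $u\ge1$. The increment

$$\mathrm{ld}(A+xx')-\mathrm{ld}(A)=\ln\big(1+x'(I+A)^{-1}x\big)\tag{2}$$

is nonincreasing in $A$. By Sylvester's identity, the log-determinant defining $\bar\Gamma$ equals $\mathrm{ld}(\sum_tD_{tt}x_tx_t')$.

### 2.3 Known upper bounds

**Proposition 1 ([GKV04]).** *For every $S$ of length $T$ we have $\mathrm{Reg}_{KAAR}(S)\le\mathrm{ld}(A_T)$.*

The separability assumption of [GKV04] is met by restricting the kernel to the signals of $S$.

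**Proposition 2 (Aggregating Algorithm, [Vov01a]).** *For every measurable family of strategies $\mathfrak A_\alpha$ and every probability measure $\pi$ on its index set, there is a strategy whose loss on every $S$ is at most*

$$-2\ln\int\exp\big(-\mathrm{Loss}_{\mathfrak A_\alpha}(S)/2\big)\,\pi(d\alpha).$$

The predictions of $\mathfrak A_\alpha$ need not be bounded, since clipping them to $[-1,1]$ cannot increase the loss.

## 3 LOWER BOUND

### 3.1 One trial

**Lemma 1.** *Let $M\succeq I$ and $b,x\in H$. Put*

$$v=x'M^{-1}x,\quad m=x'M^{-1}b,\quad h=\frac v{1+v},\quad \zeta=\frac{m^2}{1+v},\quad \hat\gamma=\frac m{1+v},$$

$$\delta(\gamma,y)=\gamma^2-2\gamma y+(b+yx)'(M+xx')^{-1}(b+yx)-b'M^{-1}b.$$

*Then $\delta(\hat\gamma,\pm1)=h(1-\zeta)$. If $\zeta\le1$, then for every $\gamma$ there is $y\in\{-1,1\}$ with $\delta(\gamma,y)\ge h(1-\zeta)$.*

*Proof.* For $y=\pm1$, the Sherman–Morrison formula gives

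$$\delta(\gamma,y)=h(1-\zeta)+\gamma^2-\hat\gamma^2+2y(\hat\gamma-\gamma).$$

If $\zeta\le1$, then $|\hat\gamma|\le1$, so $\gamma^2-\hat\gamma^2\ge2\hat\gamma(\gamma-\hat\gamma)\ge-2|\hat\gamma-\gamma|$. Give $y$ the sign of $\hat\gamma-\gamma$. □

When $M=I+A_{t-1}$ and $b=b_{t-1}$, the quantity $\delta$ is the increment of (1). In that case $m$ is the prediction of the current ridge solution and $\hat\gamma$ is that of KAAR.

### 3.2 The bound for an arbitrary kernel

**Theorem 1.** *For every kernel and every $T$ with $\Gamma(T)<\infty$,*

$$\Gamma(T)-\bar\Gamma(\Gamma(T))\le V(T)\le\Gamma(T).$$

*Proof.* The upper bound is Proposition 1. For the lower bound, fix a strategy and a list of signals $x_1,\dots,x_T$. Following [BKM+15], put $W_T=0$ and, for $t=T,\dots,1$,

$$p_t=x_t'(I+A_t+W_t)^{-1}x_t,\qquad q_t=\frac{p_t}{1+p_t},\qquad W_{t-1}=W_t+q_tx_tx_t'.$$

Passing from $I+A_t+W_t$ to $I+A_{t-1}+W_{t-1}$ subtracts $(1-q_t)x_tx_t'$. This multiplies the determinant by $1-(1-q_t)p_t=1/(1+p_t)$. Hence

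$$\sum_t\ln(1+p_t)=\mathrm{ld}(A_T)-\mathrm{ld}(W_0).$$

Since $q_t\le\ln(1+p_t)\le p_t$, we obtain first $\sum_tq_t\le\Gamma(T)$ and then

$$\sum_tp_t\ge\mathrm{ld}(A_T)-\bar\Gamma(\Gamma(T)).\tag{3}$$

The adversary goes through the list and either plays or omits each signal. Let $\tilde A_t$, $\tilde b_t$, and $G_t$ be the sums of $xx'$, $yx$, and $\gamma^2-2\gamma y$ over those of the first $t$ signals that were played. Put

$$U_t=G_t+\tilde b_t'(I+\tilde A_t+W_t)^{-1}\tilde b_t.$$

Then $U_0=0$, and $U_T$ is the regret on the sequence played. We show that the adversary can ensure $U_t-U_{t-1}\ge p_t$.

Use Lemma 1 with $M=I+\tilde A_{t-1}+W_t$, $b=\tilde b_{t-1}$, and $x=x_t$. Since $M+xx'\preceq I+A_t+W_t$, we have $h\ge p_t$, that is, $p_t(1+v)\le v$. Replacing $W_{t-1}$ by $W_t$ therefore raises $U$ by

$$b'M^{-1}b-b'(M+q_txx')^{-1}b=\frac{p_tm^2}{1+p_t(1+v)}\ge p_t\zeta.$$

If $\zeta>1$, this suffices and $x_t$ is omitted. Otherwise $x_t$ is played with the outcome from Lemma 1, which adds at least $h(1-\zeta)\ge p_t(1-\zeta)$. Thus $U_T\ge\sum_tp_t$.

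The sequence played contains $x_1$, but it may be shorter than $T$. The fitted values of its ridge solution $f$ are $\mathbf K(I+\mathbf K)^{-1}\mathbf y$, a vector no longer than the outcome vector $\mathbf y$. So some past signal has $|f(x)|\le1$. By Lemma 1 it can be played again without decreasing the regret. We repeat this until the length is $T$, and then take the supremum over lists in (3). □

In particular, $V(T)/\Gamma(T)\to1$ for every nonzero continuous kernel on a compact space. Indeed, $\Gamma(T)\to\infty$, and projecting the signals onto the span of a finite $\varepsilon$-net gives $\bar\Gamma(w)\le O_\varepsilon(\ln w)+\varepsilon^2w$.

## 4 KERNELS OF SOBOLEV TYPE

### 4.1 The second-order term

Let $X=[0,1]^d$. We say that $\mathcal K$ is of *Sobolev type* if

$$\mathcal K(x,z)=\int_{\mathbb R^d}e^{2\pi i\omega\cdot(x-z)}\varphi(\omega)\,d\omega,$$

where $\varphi$ is even, nonnegative, and bounded, and $|\omega|^{2s}\varphi(\omega)\to c$ as $|\omega|\to\infty$ for some $c>0$ and $s>d/2$. A Matérn kernel of smoothness $\nu$ has this form with $s=\nu+d/2$. Put

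$$\beta=\frac d{2s}\in(0,1),\qquad C_*=\int_{\mathbb R^d}\ln(1+c|\omega|^{-2s})\,d\omega.$$

For a general ridge, $c$ is replaced by $c/a$.

**Theorem 2.** *For every kernel of Sobolev type, $\Gamma(T)\sim\bar\Gamma(T)\sim C_*T^\beta$ and*

$$V(T)=\Gamma(T)-(1+o(1))\,\bar\Gamma(\Gamma(T))=\Gamma(T)-\big(C_*^{1+\beta}+o(1)\big)T^{\beta^2}.$$

*A single strategy, independent of $T$, attains this expansion.*

In this section $\Gamma$ without an argument means $\Gamma(T)$, and $\Delta=C_*\Gamma^\beta$. All $o(\cdot)$ terms refer to $T\to\infty$ and are uniform in the data. Constants $C$ depend only on the kernel.

The plan is to add a penalty close to $\Gamma\int f^2$, which lowers the determinant term by about $\Delta$. The forward recursion refunds such a penalty at the places where the log-determinant grows. We show that an adversary who makes the log-determinant nearly maximal must spread its growth evenly over $X$. The penalty is then refunded unless the ridge solution is unusually rough, and a separate strategy handles that case.

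### 4.2 Estimates of determinants

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that any $n$ signals in an axis-parallel cube of side $\rho\le1$ satisfy*

$$\mathrm{ld}(A_n)\le(1+\varepsilon)C_*\rho^d(n/\rho^d)^\beta+C_\varepsilon(n/\rho^d)^\varepsilon.$$

The proof is in Appendix A. Taking $\rho=1$ gives $\Gamma(n)\le(C_*+o(1))n^\beta$. Because $2\beta-1<\beta^2$, it follows that

$$e(T):=\sum_{n=1}^T\Big(\frac{\Gamma(n)}n\Big)^2=O(T^{2\beta-1}+\ln T)=o(T^{\beta^2}).$$

For measurable $E\subseteq X$ of volume $|E|$, put $\Sigma_E=\int_Exx'\,dx$, so that $f'\Sigma_Ef=\int_Ef^2$. Let $J(w)=\int\ln(1+w\varphi(\omega))\,d\omega$. Rescaling $\omega$ and using dominated convergence gives $J(w)\sim C_*w^\beta$.

**Lemma 3.**

*(i) Start from any $A\succeq0$ of finite trace and add the operators $w_tx_tx_t'$, $t=1,\dots,T$, where $w_t\in[0,1]$. The successive increments $\iota_t$ of $\mathrm{ld}$ satisfy $\sum_{t\in U}\iota_t\le\mathrm{ld}(\sum_{t\in U}x_tx_t')$ for every set $U$ of trials. Moreover, $\sum_t\iota_t^2\le e(T)$.*

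*(ii) For every probability measure $\mu$ on $X$, $\ \mathrm{ld}(T\int xx'\,d\mu)\le\Gamma(T)+Ce(T)$.*

*(iii) For every $E$ and $w\ge0$, $\ \mathrm{ld}(w\Sigma_E)\ge|E|J(w)$.*

*Proof.* (i) By (2), deleting $A$ and the terms outside $U$ can only increase the increments in $U$. These then sum to $\mathrm{ld}(\sum_{t\in U}w_tx_tx_t')$, which gives the first claim. Consequently the $n$th largest increment is at most $\Gamma(n)/n$, which gives the second.

(ii) Draw the signals independently from $\mu$. Put $\Sigma=\int xx'\,d\mu$ and $v_t=x_t'(I+A_{t-1})^{-1}x_t$. The map $M\mapsto x'M^{-1}x$ is convex, so

$$\mathbb E\sum_tv_t\ge\sum_{t=0}^{T-1}\operatorname{tr}\Sigma(I+t\Sigma)^{-1}\ge\int_0^T\operatorname{tr}\Sigma(I+u\Sigma)^{-1}du=\mathrm{ld}(T\Sigma).$$

The kernel is bounded, so $v_t=e^{\iota_t}-1\le\iota_t+C\iota_t^2$. Now apply (i).

(iii) This is Berezin's convexity argument [Ber72]. The operator $\Sigma_E$ has the same nonzero eigenvalues as the integral operator with kernel $\mathcal K$ on $L^2(E)$. Take an orthonormal eigenbasis $\psi_j$ of the latter, extended by zero outside $E$. The eigenvalues are $\lambda_j=\int\varphi|\hat\psi_j|^2$. By Jensen's inequality, $\ln(1+w\lambda_j)\ge\int\ln(1+w\varphi)|\hat\psi_j|^2$. Sum over $j$ and use Parseval's identity $\sum_j|\hat\psi_j(\omega)|^2=|E|$. □

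Parts (ii) and (iii) give

$$J(T)-Ce(T)\le\Gamma(T)\le\bar\Gamma(T)\le\Gamma(T)+Ce(T).\tag{4}$$

With Lemma 2 this proves the first assertion of Theorem 2. It also shows that $\bar\Gamma(\Gamma)\sim\Delta\sim C_*^{1+\beta}T^{\beta^2}$ and $e(T)=o(\Delta)$. By Theorem 1, it remains to construct a strategy with regret at most $\Gamma-(1-o(1))\Delta$.

### 4.3 A refundable penalty

The following strategy is the forward recursion of [MB18], started from $I+W$.

**Protocol 1 ($\mathfrak F_W$).**
```
M := I + W;
b := 0;
FOR t = 1, 2, ...
    read x_t;
    v_t := x_t' M^{-1} x_t;
    let p_t ≥ 0 solve p_t (1 + p_t) = v_t;
    M := M + x_t x_t' / (1 + p_t);
    output γ_t := b' M^{-1} x_t;
    read y_t;
    b := b + y_t x_t;
END FOR
```

We measure the refund by numbers that depend only on the signals:

$$v_t^\circ=x_t'(I+\Gamma\Sigma_X+A_{t-1})^{-1}x_t,\qquad q_t^\circ=\frac{v_t^\circ}{(1+v_t^\circ)^2}.$$

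**Lemma 4.** *Let $W=w\Sigma_E$ with $0\le w\le\Gamma$. For every $S$ of length $T$ with ridge solution $f$,*

$$\mathrm{Reg}_{\mathfrak F_W}(S)\le\Gamma-|E|J(w)+\Big(w\int_Ef^2-\sum_tq_t^\circ f(x_t)^2\Big)+o(\Delta),$$

*uniformly in $E$ and $w$.*

*Proof.* Let $M_t$ be the value of $M$ after trial $t$ and let $q_t=p_t/(1+p_t)$. The Sherman–Morrison formula gives

$$x_t'M_t^{-1}x_t=p_t,\qquad M_{t-1}^{-1}=M_t^{-1}+M_t^{-1}x_tx_t'M_t^{-1}.$$

Therefore

$$b_t'M_t^{-1}b_t-b_{t-1}'M_{t-1}^{-1}b_{t-1}=-\gamma_t^2+2\gamma_ty_t+p_ty_t^2.$$

Summing shows that the loss equals $\sum_ty_t^2-b_T'M_T^{-1}b_T+\sum_tp_ty_t^2$. We have $-b_T'M_T^{-1}b_T\le f'M_Tf-2f'b_T$ and $M_T=I+A_T+W-\sum_tq_tx_tx_t'$. Hence

$$\mathrm{Reg}_{\mathfrak F_W}(S)\le\sum_tp_t+w\int_Ef^2-\sum_tq_tf(x_t)^2.$$

Since $M_{t-1}\preceq I+\Gamma\Sigma_X+A_{t-1}$, we have $v_t\ge v_t^\circ$. As a function of $v=p(1+p)$, the quantity $p/(1+p)=v/(1+p)^2$ is increasing and is at least $v/(1+v)^2$. Thus $q_t\ge q_t^\circ$.

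Finally, the numbers $\ln(1+p_t)$ are the increments of $\ln\det M_t$. Lemma 3 yields

$$\sum_tp_t\le\mathrm{ld}(\Gamma\Sigma_X+A_T)-\mathrm{ld}(W)+Ce(T)\le\Big(1+\frac\Gamma T\Big)\big(\Gamma+Ce(T)\big)-|E|J(w)+Ce(T).$$

It remains to note that $\Gamma^2/T=O(T^{2\beta-1})=o(\Delta)$. □

**Lemma 5.** *Fix $\varepsilon\in(0,1)$ and partition $X$ into $N=O(\Delta)$ congruent cubes, called cells. Call a cell $R$ light if*

$$\sum_{t:\,x_t\in R}q_t^\circ<(1-\varepsilon)\Gamma/N.$$

*Uniformly over signal sequences with $\mathrm{ld}(A_T)\ge\Gamma-\Delta$, the number of light cells is $o(N)$.*

*Proof.* Put $\iota_t=\ln(1+v_t^\circ)$, so that $\iota_t-2\iota_t^2\le q_t^\circ\le\iota_t$. By Lemma 3,

$$\sum_tq_t^\circ\ge\mathrm{ld}(A_T)-\mathrm{ld}(\Gamma\Sigma_X)-2e(T)\ge\Gamma-O(\Delta).$$

Let $R$ contain $n_R$ signals, and put

$$\nu_R=\frac{Nn_R}T,\qquad u_R=\frac N\Gamma\sum_{t:\,x_t\in R}q_t^\circ.$$

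The average of $\nu_R$ over the cells is 1, and that of $u_R$ is at least $1-o(1)$. For every $\delta\in(0,1)$, Lemmas 3(i) and 2 give

$$u_R\le(1+\delta)\frac{C_*T^\beta}\Gamma\nu_R^\beta+C_\delta\frac{N(NT)^\delta}\Gamma.$$

The last term tends to zero for all sufficiently small $\delta$, because $N=O(T^{\beta^2})$. Hence $u_R\le(1+\tau)\nu_R^\beta+\tau$ for some $\tau=\tau(T)\to0$.

It follows that the average of $\nu_R^\beta$, which is at most 1 by concavity, tends to 1. So the nonnegative quantities

$$1+\beta(\nu_R-1)-\nu_R^\beta\qquad\text{and}\qquad(1+\tau)\nu_R^\beta+\tau-u_R$$

both have average $o(1)$. Consider a light cell. If $\nu_R^\beta\le1-\varepsilon/2$, the first quantity is bounded below by a positive constant. Otherwise the second exceeds $\varepsilon/2$. Markov's inequality completes the proof. □

### 4.4 Rough predictors

Partition $X$ into cubes $Q$ of side $\rho$, called *blocks*. Let $\Pi_Qf$ be the polynomial of degree at most $\lceil s\rceil$ in each variable that interpolates $f$ on the uniform grid of $(\lceil s\rceil+1)^d$ points in the closure of $Q$. Define

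$$r_Q(f)=\sup_Q|f-\Pi_Qf|,\qquad\Omega(f)=\Gamma\rho^d\sum_Qr_Q(f)^2.$$

The function $\sqrt\Omega$ is a continuous seminorm on $C(X)$. Let $\xi$ be a continuous centred Gaussian process with covariance $\mathcal K$.

**Lemma 6.** *There is $C_0$, depending only on the kernel, such that $0\le\theta\,\Gamma\rho^{2s}\le1/C_0$ implies*

$$Z:=\mathbb E\,e^{\theta\Omega(\xi)/2}\le2\exp(C_0\theta\,\Gamma\rho^{2s-d}).$$

The proof is in Appendix B.

**Lemma 7.** *Under the condition of Lemma 6 there is a strategy $\mathfrak R$ such that, for every $S$ of length $T$ with ridge solution $f$,*

$$\mathrm{Reg}_{\mathfrak R}(S)\le\Gamma-\theta\Omega(f)+2C_0\theta\,\Gamma\rho^{2s-d}+2\ln2.$$

*Proof.* Regard each continuous function as a strategy. Apply Proposition 2 with the prior that has density $e^{\theta\Omega/2}/Z$ with respect to the law of $\xi$. Gaussian integration gives

$$\mathbb E\,e^{-\mathrm{Loss}_\xi(S)/2}=e^{-(\mathrm{Ridge}(S)+\mathrm{ld}(A_T))/2}.$$

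Reweighting the law of $\xi$ by this integrand gives the Gaussian posterior, whose mean is $f$. Thus

$$\mathrm{Reg}_{\mathfrak R}(S)\le\mathrm{ld}(A_T)-2\ln\mathbb E_{\rm post}\,e^{\theta\Omega(\xi)/2}+2\ln Z.$$

The function $e^{\theta\Omega/2}$ is convex, so its posterior expectation is at least $e^{\theta\Omega(f)/2}$. □

### 4.5 Proof of Theorem 2

Fix $\varepsilon\in(0,1)$ and put

$$\theta=2/\varepsilon^2,\qquad w=(1-\varepsilon)^3\Gamma,\qquad 1/\rho=\lceil(\lambda\Delta)^{1/d}\rceil.$$

Then

$$\Gamma\rho^{2s}\le(\lambda C_*)^{-1/\beta},\qquad\Gamma\rho^{2s-d}\le(\lambda C_*)^{-1/\beta}\lambda\Delta.$$

Since $\beta<1$, we can fix $\lambda=\lambda(\varepsilon)$ so large that Lemma 7 applies and $2C_0\theta\,\Gamma\rho^{2s-d}\le\Delta/2$.

Split every block into $l^d$ congruent cells. Choose $l=l(\varepsilon)$ so that every polynomial $P$ of degree at most $\lceil s\rceil$ in each variable satisfies

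$$\sum_{R\subseteq Q}|R|\inf_RP^2\ge(1-\varepsilon)\int_QP^2.\tag{5}$$

This is possible because the condition is invariant under rescaling and, on the unit cube, these polynomials satisfy $\sup|\nabla(P^2)|\le C\int P^2$. The number of cells is $N=l^d\rho^{-d}=O(\Delta)$.

Let $S$ have length $T$ and ridge solution $f$. There are three cases.

*Case 1: $\mathrm{ld}(A_T)<\Gamma-\Delta$.* KAAR has regret at most $\Gamma-\Delta$.

*Case 2: $\Omega(f)\ge\varepsilon^2\Delta$.* For large $T$, the strategy $\mathfrak R$ has regret at most $\Gamma-\Delta$.

*Case 3: neither condition holds.* Let $E$ be the union of the blocks with no light cell. By Lemma 5, $E$ omits at most a fraction $\tau_T$ of the blocks, where $\tau_T\to0$ does not depend on $S$.

For a block $Q\subseteq E$, put mass $q_t^\circ$ at each signal $x_t\in Q$. Scale the masses down within each cell until their total there is exactly $(1-\varepsilon)\Gamma/N$, and call the resulting measure $\mu$. Then $\mu(Q)\le\Gamma\rho^d$, and (5) gives

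$$\|\Pi_Qf\|_{L^2(\mu)}\ge(1-\varepsilon)\sqrt\Gamma\,\|\Pi_Qf\|_{L^2(Q)}.$$

Two uses of the triangle inequality yield

$$(1-\varepsilon)\sqrt\Gamma\,\|f\|_{L^2(Q)}\le\|f\|_{L^2(\mu)}+2\sqrt{\Gamma\rho^d}\,r_Q(f).$$

Square this, use $(1-\varepsilon)(u+v)^2\le u^2+v^2/\varepsilon$, and sum over $Q\subseteq E$. We obtain

$$w\int_Ef^2-\sum_tq_t^\circ f(x_t)^2\le\frac4\varepsilon\,\Omega(f)\le4\varepsilon\Delta.$$

Also $|E|J(w)\ge(1-3\varepsilon-o(1))\Delta$. By Lemma 4, the regret of $\mathfrak F_{w\Sigma_E}$ is at most $\Gamma-(1-7\varepsilon-o(1))\Delta$.

Now use Proposition 2 with equal weights to merge KAAR, $\mathfrak R$, and the strategies $\mathfrak F_{w\Sigma_E}$ for all unions $E$ omitting at most a fraction $\tau_T$ of the blocks. There are $O(\Delta)$ blocks, so the pool has $e^{o(\Delta)}$ members and merging costs $o(\Delta)$. Hence

$$V(T)\le\Gamma-(1-7\varepsilon-o(1))\Delta.$$

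Since $\varepsilon$ is arbitrary, the expansion follows.

To remove the dependence on $T$, take for each $T$ a strategy with regret at most $V(T)+1$ at length $T$. Merging these with weights $1/(T(T+1))$ costs $O(\ln T)=o(\Delta)$. □

### 4.6 An example and comparison with KAAR

**Corollary 1.** *For the kernel $e^{-|x-z|}$ on $[0,1]$ and the ridge $a=2$,*

$$V(T)=T^{1/2}-(1+o(1))T^{1/4}.$$

*Proof.* After normalization $\varphi(\omega)=1/(1+4\pi^2\omega^2)$, so $J(w)=\sqrt{1+w}-1$, $\beta=1/2$, and $C_*=1$. By (4), $\Gamma(T)\ge\sqrt T-O(\ln T)$. Poisson summation gives, for $x,z\in[0,1]$,

$$\tfrac12e^{-|x-z|}=\sum_{j\in\mathbb Z}\varphi(j)e^{2\pi ij(x-z)}+\frac{\sinh x\sinh z-\cosh x\cosh z}{e-1}.$$

Dropping the negative rank-one term and using subadditivity, we get

$$\Gamma(T)\le\sum_j\ln(1+T\varphi(j))+O(\ln T)\le\sqrt T+O(\ln T).$$

Now apply Theorem 2. □

The saving cannot be obtained by a sharper analysis of KAAR.

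**Corollary 2.** *For a kernel of Sobolev type, $\sup_{|S|=T}\mathrm{Reg}_{KAAR}(S)=\Gamma(T)-o(T^{\beta^2})$.*

*Proof.* By (4) applied to $2\mathcal K$, there are $\lfloor T/2\rfloor$ signals that give a log-determinant of $\Gamma-o(\Delta)$ when each is used twice. Play each twice in succession, with outcomes $1,-1$.

In Lemma 1 we then have $m=0$ on the first trial of each pair and $m=v$ on the second. The regret therefore grows by $h(1-\zeta)\ge\iota_t-C\iota_t^2$ on trial $t$, where $\iota_t=\ln(1+v)$. Sum these and apply Lemma 3(i). If $T$ is odd, one more trial with outcome 1 has $m=0$ and does not decrease the regret. □

Unlike KAAR, the strategy of Theorem 2 uses the value of $Y$, and it is not claimed to be computationally efficient.

## 5 COMPLEXITY APPROXIMATION

Following [GKV04], a *superloss process* is a nonnegative function $L$ of finite sequences with three properties. It vanishes on the empty sequence. It is semicomputable from above. For every $S$ and $x$ there is $\gamma$ such that

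$$L(S,(x,y))\ge L(S)+(y-\gamma)^2\quad\text{for all }y\in[-Y,Y].\tag{6}$$

Predictive complexity $\mathcal{KP}$ is a superloss process that is minimal up to an additive constant [Vov01b]. The Complexity Approximation Principle [VG99] selects models by upper bounds on $\mathcal{KP}$. In [GKV04] it is applied to the bound

$$\mathcal{KP}(S)\le\mathrm{Ridge}(S)+Y^2\ln\det(I+\mathbf K/a)+O(1).$$

We can now identify the smallest penalty depending only on $T$ that can replace the determinant term.

**Corollary 3.** *If $\mathcal K$ is of Sobolev type and $\mathcal K,a,Y$ are computable, then*

$$\sup_{|S|=T}\big(\mathcal{KP}(S)-\mathrm{Ridge}(S)\big)=Y^2\Big(\Gamma(T)-(1+o(1))\,\bar\Gamma(\Gamma(T))\Big).$$

*Proof.* Normalize to $a=Y=1$. By (6), $\mathcal{KP}$ dominates the loss of some strategy, so the supremum is at least $V(T)$.

Conversely, put $\Phi_T(S)=-\mathrm{Ridge}(S)$ for $|S|=T$ and, for shorter $S$,

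$$\Phi_T(S)=\max_x\min_{|\gamma|\le1}\max_{|y|\le1}\big((y-\gamma)^2+\Phi_T(S,(x,y))\big).$$

The value on the empty sequence is $V(T)$. Taking extrema over cubes preserves computability, so $\Phi_T$ is computable uniformly in $T$. Let $L_T=V(T)-\Phi_T$, extended beyond length $T$ by adding 1 on each trial. Each $L_T$ is a superloss process. By Proposition 2 applied to a single trial, so is

$$-2\ln\sum_{T\ge1}\frac{e^{-L_T/2}}{T(T+1)}.$$

Hence $\mathcal{KP}(S)\le\mathrm{Ridge}(S)+V(T)+O(\ln T)$ for $|S|=T$. Now apply Theorem 2. □

## Appendix A: Proof of Lemma 2

We dominate $\mathcal K$ by a kernel of short range, using the standard decomposition of a power into scales, and then make that kernel periodic.

Let $\chi$ be the convolution square of a nonzero, nonnegative, smooth radial function supported in the ball of radius $1/2$. Then $\chi$ vanishes for $|x|\ge1$, and $\hat\chi(\omega)=k(|\omega|)$, where $k\ge0$, $k(0)>0$, and $k$ decays faster than any power. Normalize so that $\int_0^\infty k(u)u^{2s-1}du=1$.

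Fix $\delta\in(0,1)$ and put

$$g_1(\omega)=\int_0^{\delta\rho}k(u|\omega|)u^{2s-1}du.$$

This function is bounded uniformly in $\rho\le1$. For $\omega\ne0$ it equals $|\omega|^{-2s}\int_0^{\delta\rho|\omega|}k(u)u^{2s-1}du$, so it is at most $|\omega|^{-2s}$. There is also $\omega_0$, independent of $\rho$, such that $\varphi\le(1+\delta)cg_1$ for $|\omega|\ge\omega_0/\rho$.

Choose $\eta\in(0,\delta]$ with $k\ge k(0)/2$ on $[0,\eta\omega_0]$, and put

$$g_2(\omega)=\frac{2\sup\varphi}{k(0)}\,k(\eta\rho|\omega|),\qquad g=(1+\delta)cg_1+g_2.$$

Then $g\ge\varphi$ everywhere. Let $G$ be the inverse Fourier transform of $g$. Every Gram matrix of $\mathcal K$ is dominated by the corresponding Gram matrix of $G(x-z)$. The function $G$ is a linear combination of $\int_0^{\delta\rho}\chi(x/u)u^{2s-d-1}du$ and $\chi(x/(\eta\rho))$, so it is continuous and vanishes for $|x|\ge\delta\rho$.

Put $r=(1+\delta)\rho$. For $x,z$ in the given cube, Poisson summation yields

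$$G(x-z)=\sum_{j\in\mathbb Z^d}G(x-z+rj)=r^{-d}\sum_{j\in\mathbb Z^d}g(j/r)e^{2\pi ij\cdot(x-z)/r}.$$

The Gram matrix of $G$ is thus a sum of positive semidefinite matrices of rank at most one, with traces $nr^{-d}g(j/r)$. By subadditivity,

$$\mathrm{ld}(A_n)\le\sum_j\ln\big(1+(1+\delta)cnr^{-d}g_1(j/r)\big)+\sum_j\ln\big(1+nr^{-d}g_2(j/r)\big).$$

The numbers $g_2(j/r)$ do not depend on $\rho$ and decay faster than any power of $|j|$. Since $\ln(1+u)\le u^\varepsilon/\varepsilon$, the second sum and the term $j=0$ of the first together contribute at most $C_{\delta,\varepsilon}(n/\rho^d)^\varepsilon$.

The remaining terms total at most

$$\sum_{j\ne0}\ln(1+Bc|j|^{-2s}),\qquad B=(1+\delta)nr^{2s-d}.$$

This sum is finite and increasing in $B$. Comparison with the integral shows that it is asymptotic to $C_*B^\beta$ as $B\to\infty$. It is therefore at most $(1+\delta)C_*B^\beta+C_\delta$ for all $B$. Finally,

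$$B^\beta=(1+\delta)^{\beta+d-d\beta}\rho^d(n/\rho^d)^\beta,$$

and it suffices to take $\delta$ small in terms of $\varepsilon$. □

## Appendix B: Proof of Lemma 6

Fix $0<\alpha<\min(1,s-d/2)$. The decay of $\varphi$ gives $\mathbb E(\xi(x)-\xi(z))^2\le C|x-z|^{2\alpha}$, so a continuous version of $\xi$ exists.

Let $|f|_{s,Q}$ be the $L^2$ Sobolev seminorm of order $s$ on $Q$, taken in Slobodeckij form if $s$ is not an integer. On the unit cube we use two standard facts. The Sobolev embedding gives $\|f\|_{C^\alpha}\le C\|f\|_{H^s}$. The Bramble–Hilbert lemma, proved for fractional orders in [DS80], gives $\inf_P\|f-P\|_{H^s}\le C|f|_s$, where $P$ ranges over polynomials of degree less than $s$.

Our interpolation operator is bounded on $C^\alpha$ and reproduces these polynomials. After rescaling, the residual $g=f-\Pi_Qf$ therefore satisfies

$$|g(x)|+\frac{|g(x)-g(z)|}{(|x-z|/\rho)^\alpha}\le C\rho^{s-d/2}|f|_{s,Q}\qquad(x\ne z\in Q).\tag{7}$$

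Let $f=\sum_jc_j\mathcal K(z_j,\cdot)$, regarded as a function on $\mathbb R^d$. Since $|\omega|^{2s}\varphi$ is bounded,

$$\sum_Q|f|_{s,Q}^2\le|f|_{s,\mathbb R^d}^2\le C\int|\omega|^{2s}\varphi(\omega)^2\Big|\sum_jc_je^{-2\pi i\omega\cdot z_j}\Big|^2d\omega\le C\|f\|^2.\tag{8}$$

Such functions are dense in $H$. Hence (7) and (8) give

$$\Omega(f)\le\sigma^2\|f\|^2\quad(f\in H),\qquad\sigma^2=C\,\Gamma\rho^{2s}.$$

The standard deviation of a finite linear combination of values of $\xi$ equals the norm of the same functional on $H$. So (7) and (8) also show that the process $\xi-\Pi_Q\xi$ on $Q$ has standard deviation at most $C\rho^{s-d/2}$, and that its increments have standard deviation at most $C\rho^{s-d/2}(|x-z|/\rho)^\alpha$. Dudley's entropy bound and Gaussian concentration [BLM13] give $\mathbb E\,r_Q(\xi)^2\le C\rho^{2s-d}$. Thus

$$\mathbb E\,\Omega(\xi)\le C\,\Gamma\rho^{2s-d}.$$

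The variable $\sqrt{\Omega(\xi)}$ is a supremum of centred jointly Gaussian variables of variance at most $\sigma^2$. By Gaussian concentration, the variable

$$U=\frac1\sigma\Big(\sqrt{\Omega(\xi)}-\mathbb E\sqrt{\Omega(\xi)}\Big)_+$$

satisfies $\mathbb P(U>u)\le e^{-u^2/2}$ for $u\ge0$. Integrating the tail gives $\mathbb E\,e^{U^2/4}\le2$. Since $\Omega(\xi)\le2\,\mathbb E\,\Omega(\xi)+2\sigma^2U^2$, we conclude that

$$Z\le e^{\theta\,\mathbb E\Omega(\xi)}\,\mathbb E\,e^{\theta\sigma^2U^2}\le2\exp(C\theta\,\Gamma\rho^{2s-d})$$

whenever $\theta\sigma^2\le1/4$. □
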